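# Deciding Almost-Sure ω-Regular Properties of Fully Probabilistic Polynomial Programs with One Integer Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that almost-sure satisfaction of ω-regular properties is decidable for probabilistic programs with one integer variable and no nondeterminism. The programs may use arbitrary finite control flow, assignments by integer polynomials, guards built from polynomial inequalities and congruences, and branching probabilities that are rational functions of the variable over $\mathbb{Q}$. Our algorithm computes the exact set of initial states from which a property holds almost surely. It also approximates the satisfaction probability to any precision. For this class, we thereby obtain a terminating synthesis algorithm for distribution-valued Streett supermartingales, the top level of the hierarchy of Kura and Unno. The central result is that every way of escaping to infinity with positive probability is witnessed by a closed-form supermartingale, and that all these ways can be listed effectively. Allowing a second variable or exact division makes the problem undecidable.

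## 1 Introduction

### 1.1 Background and Motivation

Supermartingales reduce questions about infinite runs of probabilistic programs to inequalities about one step. Streett supermartingales [1] brought this method to ω-regular properties, and Kura and Unno [17] placed them at the bottom of a strict hierarchy. Generalised Streett supermartingales (GSSMs) are complete for positive recurrence. Their lexicographic extension (LexGSSMs) is stronger and can still be synthesised from templates. Distribution-valued Streett supermartingales (DVSSMs) are complete for almost-sure satisfaction, but Kura and Unno point out that no synthesis algorithm is known for them.

For unrestricted programs, no terminating and complete algorithm can exist. However, the examples that separate the top three levels of the hierarchy use a single integer variable. One is the symmetric random walk, and the other repeatedly doubles its variable and then counts down. Many examples used to motivate proof rules for almost-sure termination also have one variable [22].

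*Limitations of existing work.* Complete proof rules [2, 17, 21] guarantee that a certificate exists but do not find it. Template-based tools may fail without refuting the property. Decision procedures are known for one-counter programs with constant probabilities [6, 9]. When probabilities depend on the counter, they are known for reachability questions under strong restrictions on the control flow [11]. None of these procedures applies to the following program:

$$
\begin{aligned}
&\mathtt{while}\ (x>0)\ \{\\
&\qquad \mathtt{if}\ \mathtt{prob}(p)\ \mathtt{then}\ x:=2x\ \mathtt{else}\ x:=3x;\\
&\qquad \mathtt{while}\ (\mathtt{prob}(x/(x+1)))\ \{\,x:=x-1\,\}\ \}
\end{aligned}\tag{1}
$$

The inner loop samples uniformly from $\{0,\dots,x\}$. As we will see in Example 5.5, for rational $p\in(0,1)$ the program terminates almost surely exactly when $p\log 2+(1-p)\log 3<1$. Thus transcendental numbers arise even for very small programs. We ask two questions. (1) Is almost-sure ω-regular verification decidable for all such single-variable programs? (2) Which supermartingales does a decision procedure need?

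### 1.2 Our Contributions

We answer the first question positively for programs without nondeterminism whose assignments and guards are polynomial and whose probabilities are rational functions. For the second, finite sums of terms $a\,n^c(\log n)^j$ with real algebraic $a$ and $c$ suffice, where $n$ measures the size of the variable.

*Ideas behind escape supermartingales.* Almost every run either enters a recurrent class or tends to infinity. We classify the runs of the second kind. An *escape set* is a set of control-flow edges that a run started at a large value will, with high probability, follow forever while remaining large. We show that almost every divergent run settles in a minimal escape set, which determines the locations it visits infinitely often. Once these sets are known, recurrence reduces to non-probabilistic reachability.

*Additive and multiplicative updates.* Expectations under additive updates satisfy linear recurrences, whose asymptotics are classical. An assignment such as $x:=2x$ destroys this structure. We therefore invert the additive part on formal series $n^c(r_0+r_1/n+\cdots)$, treating $c$ as an indeterminate. This yields a finite Markov chain with rational entries on the expanding assignments, together with a drift for $\log n$. For linear assignments, the drift is a rational number plus a positive rational multiple of the logarithm of an integer greater than 1. Hence it is never zero, and its sign selects a supermartingale.

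In summary, we obtain the following for this class.

- We compute the set of states satisfying an ω-regular property almost surely, and we approximate satisfaction probabilities (Theorem 2.3).
- We prove that closed-form supermartingales are complete for minimal escape sets, and that these sets account for almost all divergent runs (Theorem 6.3).
- We derive a synthesis algorithm for DVSSMs and the decidability of qualitative PCTL\* model checking (Corollaries 7.1 and 7.2).

These are decidability results. We give neither a complexity bound nor an implementation.

## 2 Preliminaries

### 2.1 Markov Chains

We consider countable Markov chains and write $\mathbb{P}_s$ and $\mathbb{E}_s$ for probability and expectation from the state $s$. A run $s_0s_1\dots$ also records the transitions it takes. Almost every run either enters a recurrent class and visits each of its states infinitely often, or visits every state only finitely often. In the latter case it is *divergent*.

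**Lemma 2.1.** Let $E$ be a measurable set of runs and $h(s)=\mathbb{P}_s[E]$.

1. Almost every run whose suffixes eventually all lie in $E$ satisfies $h(s_t)\to1$.
2. If $E$ is prefix-independent, then almost every run with $\limsup_t h(s_t)>0$ lies in $E$.

*Proof.* Let $E_u$ be the event that all suffixes from time $u$ on lie in $E$. For $t\ge u$ we have $h(s_t)\ge\mathbb{P}[E_u\mid s_0\dots s_t]$, which tends to the indicator of $E_u$ by Lévy's zero–one law. For (2), apply the same law to $E$. ∎

### 2.2 ω-Regular Verification for Single-Variable Programs

A *guard* is a Boolean combination of conditions $P(x)\ge0$ and $P(x)\equiv0\pmod m$ with $P\in\mathbb{Z}[x]$.

**Definition 2.2.** A *single-variable program* consists of a finite set $L$ of locations and finitely many commands $(l,g,p,f,l')$, where $l,l'\in L$, $g$ is a guard, $p\in\mathbb{Q}(x)$ and $f\in\mathbb{Z}[x]$. At a state $(l,x)\in L\times\mathbb{Z}$ satisfying $g$, the command is chosen with probability $p(x)$ and leads to $(l',f(x))$. At every state, the probabilities of the enabled commands must be defined, be non-negative and sum to 1.

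A set of states is *definable* if it is given by one guard per location. An *ω-regular property* is given by a finite partition of the states into definable sets and an ω-automaton over this partition.

**Theorem 2.3 (main theorem).** There is an algorithm that, given a single-variable program and an ω-regular property $\varphi$,

1. computes guards defining $\{s\mid\mathbb{P}_s[\varphi]=1\}$ and $\{s\mid\mathbb{P}_s[\varphi]=0\}$;
2. given a state $s$ and a rational $\varepsilon>0$, computes $\mathbb{P}_s[\varphi]$ to within $\varepsilon$.

The product of a single-variable program with a deterministic Muller automaton is again such a program. We therefore assume that $\varphi$ depends only on the set of locations visited infinitely often.

With two variables, or with the instruction $x:=x/d$ under the guard $d\mid x$, termination is undecidable even without probabilities [7, 23].

### 2.3 Asymptotics of Linear Recurrences

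Let $\sigma$ be the shift $(\sigma u)(n)=u(n+1)$. A *recurrence operator* is a finite sum $\sum_{j\in\mathbb{Z}} r_j(n)\sigma^j$ with rational functions $r_j$. Equations between sequences are required to hold for all large $n$. A sequence is *P-recursive* if a nonzero recurrence operator annihilates it. Such sequences are closed under sums, interlacing and recurrence operators [16].

A *character* is a sequence $\chi(n)=e^{i\theta n}e^{i\phi(n)}$ with
$$\phi(n)=\sum_j\theta_jn^{\alpha_j}+\tau\log n,$$
where the sum is finite, $\theta,\theta_j,\tau$ are real, and $\alpha_j\in(0,1)\cap\mathbb{Q}$. A *series* is a formal sum of terms $a\,\chi(n)\,n^c(\log n)^j$ with $a\in\mathbb{C}$, $c\in\mathbb{R}$ and $j\in\mathbb{N}$. We call $c$ the *exponent* of the term, and require that only finitely many terms have exponent above any given bound. A series is *plain* if its coefficients are real and only the character $1$ occurs.

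Recurrence operators act on series by Taylor expansion and preserve characters. A series is an *expansion* of a sequence $u$ if, for every $K$, all sufficiently long truncations differ from $u$ by $O(n^{-K})$.

The following is the Birkhoff–Trjitzinsky theorem [5], restricted to solutions of polynomial growth. Modern proofs are in [15, 25], and the algorithmic part is in [16, §2.4].

**Theorem 2.4.** Let $\Lambda\ne0$ be a recurrence operator over $\mathbb{C}(n)$.

1. Every polynomially bounded solution of $\Lambda u=0$ has an expansion.
2. Every series solving $\Lambda u=0$ is an expansion of a sequence solving it.
3. If $\Lambda$ has coefficients in $\mathbb{Q}(n)$, then its plain solutions form a finite-dimensional space. A basis with real algebraic exponents and coefficients can be computed to any order.

**Lemma 2.5.** Suppose that $u$ has an expansion. Then the expansion is unique, and the following hold.

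1. If $u$ is bounded, then every term has $c<0$ or $c=j=0$. Coefficients of the latter kind have modulus at most $\limsup|u|$.
2. If $u$ is real and $u(n)\ge n^{-K}$, then the part with character $1$ is plain. Its leading term has a positive coefficient and exponent at least $-K$.

*Proof.* For a character $\chi\ne1$, the sums $\sum_{n\le M}\chi(n)/n$ are bounded. Indeed, the derivative of $e^{i\phi(y)}/y$ is integrable at infinity. If $e^{i\theta}\ne1$, we sum by parts. Otherwise we compare with $\int e^{i\phi(y)}\,dy/y$ and integrate by parts, since $y\phi'(y)$ is eventually monotone and bounded away from 0.

Thus distinct characters are orthonormal for the mean $\lim_M(\log M)^{-1}\sum_{n\le M}(\cdot)/n$. A nonzero finite sum $t=\sum a_\chi\chi$ therefore satisfies $|a_\chi|\le\limsup|t|$. If $t$ is real and $\liminf t\ge0$, then $a_1>0$, because otherwise $|t|$, and hence $|t|^2$, would have mean zero. Apply these facts to the coefficient $t$ of the largest $n^c(\log n)^j$ in the expansion. ∎

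We call a series *bounded* if its terms are as in (1).

## 3 Normal Form and Reachability

In this section, we separate the finitely many states with small values from the others, whose behaviour is described by a finite graph.

**Definition 3.1.** A *presentation* of a Markov chain has states $(q,n)\in Q\times\mathbb{N}$, where $Q$ is a finite set of *control states* and $n$ is the *level*. States of level at most a threshold $N_0$ are *low* and have finitely many explicitly given transitions. The other states are *high*, and their transitions are given by finitely many *edges* $e$. Each edge has a source $\mathrm{src}(e)\in Q$ and a probability $p_e\in\mathbb{Q}(n)$ that is positive above $N_0$. It is of one of three kinds.

- A *reset* leads to a fixed low state.
- A *step* leads to $(\mathrm{tgt}(e),f_e(n))$, where $f_e(n)-n$ is a constant in $\{-1,0,1\}$, called its *effect*.
- A *jump* leads to $(\mathrm{tgt}(e),f_e(n))$, where $f_e\in\mathbb{Z}[n]$ is nonlinear, or linear with slope $a_e\ge2$. Above $N_0$, the function $f_e$ is increasing and $f_e(n)\ge n+|Q|$.

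We also require that every recurrent class contains a low state.

By the last requirement, **almost every run that stays high is divergent**. We use this fact throughout.

**Lemma 3.2.** From a single-variable program one can compute a presentation on the same states, such that control states determine locations. From every state, the set of locations visited infinitely often has the same distribution as in the program.

*Proof.* Choose a common multiple $m$ of the moduli in the guards, with $m>|b|+1$ for every assignment $x:=\pm x+b$. Write $x=mn+i$ if $x\ge0$ and $x=-1-(mn+i)$ otherwise, where $0\le i<m$. The control state consists of the location, the sign and $i$.

For large $n$, the control state determines all guards and the signs of all probabilities and assigned values. Each non-constant assignment determines the next control state and acts on $n$ by an integer polynomial. Discarding zero probabilities and taking $N_0$ large gives all requirements but the last.

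Call a set of control states a *trap* if it is strongly connected, all its outgoing edges are steps within it, and all its cycles have effect 0. A run in a trap above level $N_0+|Q|$ stays in a finite irreducible chain and visits every control state of the trap infinitely often. Above this level, give all edges of each trap effect $+1$ and positive constant probabilities. This preserves the required distribution. Raise $N_0$ accordingly. No traps remain.

Suppose that a recurrent class consists of high states. Its control states are strongly connected, closed under edges, and have no resets. No cycle of steps among them has negative effect, since repeating it would reach a low state. Hence a sequence of steps loses fewer than $|Q|$ levels, so a jump cannot be undone and none occurs. A cycle with positive effect cannot be undone either. The control states therefore form a trap, a contradiction. ∎

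In a presentation, the definable sets are those that are eventually periodic in $n$ for each $q$. We can *refine* a presentation by $M$: write $n=Mn'+i$, store $i$ in the control state, and raise the threshold. The result presents the same chain, and each of its edges lies over an original edge of the same kind.

Let $\mathrm{pre}(T)$ and $\mathrm{pre}^*(T)$ be the sets of states that can reach $T$ in one transition and in finitely many transitions, respectively. The next lemma is a variant of the reachability theorem of Finkel, Göller and Haase [10]. We prove it by the backward algorithm of [4].

**Lemma 3.3.** If $T$ is definable, then $\mathrm{pre}^*(T)$ is effectively definable.

*Proof.* Let $k=|Q|$. Choose a multiple $M$ of $k!$ and $N\ge N_0$ such that $T$ has period $M$ from level $N$ on. Put $(q,n)\preceq(q,n')$ if $n=n'$, or if $n\ge N+k$ and $n'-n\in M\mathbb{N}$. This is a well-quasi-order. We claim that $\mathrm{pre}^*(T)$ is upward closed.

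Take a path to $T$ from $(q,n)$ with $n\ge N+k$. Follow it until it first reaches $T$, resets, or reaches level $N$. The same edges can be followed from $(q,n+Mj)$, and the levels then exceed the original ones by multiples of $M$. In the first two cases this proves the claim.

In the third case, the path has lost at least $k$ levels. Since every jump gains at least $k$, some segment consisting of steps loses $k$ levels. Among its first visits to $k+1$ consecutive levels, two share a control state. This gives a cycle of steps with effect $-d$ for some $1\le d\le k$. Repeating the cycle cancels the excess and rejoins the original path.

Now start from $T$, and repeatedly add predecessors and take the upward closure. The resulting sets are effectively definable and contained in $\mathrm{pre}^*(T)$. They stabilise because $\preceq$ is a well-quasi-order, and the final set is $\mathrm{pre}^*(T)$. ∎

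## 4 Escape Sets and Escape Supermartingales

We now fix a presentation. We introduce escape sets and their certificates, and then decide which sets of steps are escape sets.

### 4.1 Escape Supermartingales

An *edge set* $G$ is a nonempty set of steps and jumps. Let $Q_G$ be the set of their sources and targets. For $q\in Q_G$, let $\kappa(q,n)$ be the total probability of the edges from $q$ that are not in $G$. An event holds *with high probability* (w.h.p.) *from $q$* if its probability from $(q,n)$ tends to 1 as $n\to\infty$. Levels denoted by $N$ are always at least $N_0$.

**Definition 4.1.** An edge set $G$ is an *escape set* if, for all $q\in Q_G$ and all $N$, w.h.p. from $q$ the run uses only edges of $G$ and stays above level $N$ forever.

**Definition 4.2.** For a function $V$ on $Q_G\times\{N,N+1,\dots\}$, put
$$(\mathbb{X}_GV)(q,n)=\kappa(q,n)+\sum_{e\in G,\ \mathrm{src}(e)=q}p_e(n)\,V(\mathrm{tgt}(e),f_e(n)).$$
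We call $V$ an *escape supermartingale* if it is positive, tends to 0 as $n\to\infty$, and satisfies $\mathbb{X}_GV\le V$ above level $N$. It is in *closed form* if each $V(q,\cdot)$ is a finite plain series with algebraic exponents and coefficients.

The inequality says that $V$ is a supermartingale if it is given the value 1 when the run leaves $G$.

**Lemma 4.3.** Let $V$ be an escape supermartingale with threshold $N$, and let $\vartheta=\min(1,\min_qV(q,N))$. From $s$, the run leaves $G$ or reaches level $N$ with probability at most $V(s)/\vartheta$. In particular, $G$ is an escape set.

*Proof.* Within $G$, the level falls by at most 1 at a time. Stop the run when either event occurs. The stopped supermartingale is then at least $\vartheta$, so optional stopping gives the bound. The same argument applies to every larger $N$. ∎

The next lemma will let us extract edge sets from limits of probabilities.

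**Lemma 4.4.** Let $H$ be a set of steps, and let $(E_N)_N$ be one of the following families of events.

- The run takes only steps of $H$, stays above level $N$, and lies in a fixed prefix-independent event.
- The run takes steps of $H$ above level $N$ until it takes a jump from a fixed set $\Gamma$.

Suppose that $h_N(q,n)=\mathbb{P}_{(q,n)}[E_N]$ converges as $n\to\infty$ for all $q$ and $N$. Let $Z$ be the set of $q$ for which all these limits are 1. Then for $q\in Z$ and every $N$, w.h.p. from $q$ the event $E_N$ holds and all control states visited before the first jump lie in $Z$.

*Proof.* The functions $h_N$ decrease in $N$. Hence there are $N_1$, $N_2\ge\max(N,N_1)$ and $\varepsilon>0$ such that $h_{N_1}(q',n)\le1-\varepsilon$ for all $q'\notin Z$ and $n>N_2$. From $q\in Z$, the conditional probability that $E_{N_1}$ fails is a non-negative martingale with initial value $o(1)$. So w.h.p. it stays below $\varepsilon$. Also $E_{N_2}$ holds w.h.p. These two events imply the claim. ∎

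### 4.2 The Step Operator

For an edge set $G$, define
$$(L_Gu)(q,n)=u(q,n)-\sum_{\substack{e\in G\text{ a step}\\ \mathrm{src}(e)=q}}p_e(n)\,u(\mathrm{tgt}(e),f_e(n))\qquad(q\in Q_G).$$
This is a square matrix of recurrence operators. The *step chain* of $G$ follows the steps of $G$ and is killed by the first other edge. A solution of $L_Gu=0$, given the value 0 after killing, is a martingale of the step chain at large levels.

**Lemma 4.5.** The operator $L_G$ has the following properties.

1. If $u$ is bounded and $L_Gu$ has P-recursive components, then $u$ has an expansion.
2. Parts (2) and (3) of Theorem 2.4 hold for $L_G$.

Moreover, one can compute $D\in\mathbb{N}$ and a nonzero $I\in\mathbb{Q}[c]$ with the following properties. Call $c\in\mathbb{C}$ *resonant* if $I$ has a root in $c+\mathbb{Z}$.

3. For an indeterminate $c$, the operator $L_G$ is bijective on vectors over $n^c\,\mathbb{Q}(c)(\!(1/n)\!)$. Its inverse is computable to any order, raises exponents by at most $D$, and introduces poles only at resonant points.
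4. For non-resonant $c\in\mathbb{C}$, it is injective on vectors over $n^c\,\mathbb{C}[\log n](\!(1/n)\!)$.
5. For a vector $g$ over $\mathbb{Q}(n)$, one can compute a series solution of $L_Gu=g$ over $\mathbb{Q}[\log n](\!(1/n)\!)$ whose exponents are at most $D+\deg g$.

*Proof.* Recurrence operators over $\mathbb{Q}(n)$ admit division with remainder on both sides. Row and column operations therefore compute invertible matrices $A,B$ of such operators with
$$AL_GB=\mathrm{diag}(\Lambda_1,\dots,\Lambda_r).$$
If some $\Lambda_i$ were zero, then $L_Gu=0$ would have a nonzero solution with finite support at arbitrarily high levels. This contradicts optional stopping, because the step chain almost surely leaves every finite set of high states. So all $\Lambda_i$ are nonzero, and (1) and (2) follow from Theorem 2.4 and the closure properties of P-recursive sequences.

Write $\Lambda_i=\sigma^l\sum_jb_j(n)(\sigma-1)^j$. Let $\omega_i=\max_j(\deg b_j-j)$, and let $I_i(c)$ be the sum of $\mathrm{lc}(b_j)\,c(c-1)\cdots(c-j+1)$ over the $j$ attaining this maximum. Then $I_i\neq0$, and for every polynomial $P$,
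$$\Lambda_i\big(n^cP(\log n)\big)=n^{c+\omega_i}\,\big(I_i(c+\partial)P\big)(\log n)+\text{terms of lower exponent},$$
where $\partial$ differentiates $P$. The map $I_i(c+\partial)$ is surjective on polynomials, and it is injective when $I_i(c)\ne0$. Solving term by term gives (3)–(5) with $I=\prod_iI_i$. The bound $D$ is read off from the $\omega_i$ and the degrees of the coefficients of $A$ and $B$. ∎

### 4.3 Escape Sets without Jumps

**Proposition 4.6.** It is decidable whether an edge set $G$ without jumps is an escape set. If it is, a closed-form escape supermartingale can be computed.

*Proof.* Put $K=D+1$. We show that $G$ is an escape set if and only if
$$L_Gw=\kappa+n^{-K}\tag{2}$$
has a plain series solution in which every component has a positive leading coefficient and leading exponent in $[-K,0)$.

If such a solution exists, then a sufficiently long truncation $V$ is eventually positive, tends to 0, and satisfies $V-\mathbb{X}_GV\sim n^{-K}$. Taylor's formula gives a computable threshold $N$, and Lemma 4.3 applies.

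Conversely, let $G$ be an escape set. By Lemma 4.5(5), truncating a series solution of $L_GU=2n^{-K}$ gives a function $U$ with $U\to0$ and $L_GU\ge n^{-K}$ above some level $N$. Run the step chain until the time $T\le\infty$ at which it is killed or reaches level $N$. Let $n_t$ be its level at time $t$, and put
$$w(s)=\mathbb{P}_s[\text{killed}]+\mathbb{E}_s\sum_{t<T}n_t^{-K}.$$
By optional stopping, the second summand is at most $|U(s)|+\sup|U|\cdot\mathbb{P}_s[\text{level }N\text{ is reached}]$. Hence $w\to0$. Moreover, $w\ge n^{-K}$ and $w$ solves (2). By Lemmas 4.5(1) and 2.5, the part of its expansion with character 1 is a solution of the required kind.

The plain solutions of (2) form a computable finite-dimensional affine space. Our condition involves only the finitely many coefficients with exponent at least $-K$. It is thus a Boolean combination of linear inequalities over the real algebraic numbers, which we can decide and solve. ∎

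## 5 Escape Supermartingales for Jumps

We turn to edge sets in which jumps keep occurring. We first summarise the motion between consecutive jumps by rational functions, and then use them to build supermartingales.

### 5.1 The Motion between Jumps

**Definition 5.1.** An edge set $G$ is *jumping* if, for all $q\in Q_G$ and all $N$, w.h.p. from $q$ the run takes steps of $G$ above level $N$ until it takes a jump of $G$.

Let $[n]_c=\Gamma(n+c)/\Gamma(n)$. This sequence is P-recursive and has an expansion $n^c(1+O(1/n))$ with coefficients in $\mathbb{Q}[c]$. For a jump $e\in G$, let $\mathbf{p}_e$ be the vector with entry $p_e$ at $\mathrm{src}(e)$ and 0 elsewhere. Using Lemma 4.5(3), define the series
$$U_e(c)=L_G^{-1}\big(\mathbf{p}_e\,[n]_c\big),\qquad U_\kappa(c)=L_G^{-1}\big(\kappa\,[n]_c\big).$$
Let $R_{q,e}(c)\in\mathbb{Q}(c)$ be the coefficient of $n^c$ in the $q$-component of $U_e(c)$. Intuitively, it is the limit of $\mathbb{E}_{(q,n)}[(n'/n)^c;\ \text{the next jump is }e]$, where $n'$ is the level at which that jump is taken.

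**Definition 5.2.** An edge set $G$ containing a jump is *regular* if the following hold.

- Each $U_e(c)$ has exponents at most $c$, and $U_\kappa(c)$ has exponents at most $c-1$.
- No $R_{q,e}$ has a pole at 0, and $(R_{q,e}(0))_e$ is a probability vector for every $q\in Q_G$.
- The stochastic matrix $\Pi(e,e')=R_{\mathrm{tgt}(e),e'}(0)$ on the jumps of $G$ is irreducible.

Regularity involves finitely many computable coefficients, so it is decidable.

**Proposition 5.3.** Every jumping set that is minimal under inclusion is regular.

*Proof.* Let $G$ be jumping. Fix $N$ and stop the step chain at level $N$. For real $\tau$, put
$$u(s)=\mathbb{E}_s\big[[n']_{i\tau};\ \text{the chain is killed by }e\text{, at level }n'\big].$$
Then $|u|\le1$ and $L_Gu=\mathbf{p}_e[n]_{i\tau}$, so $u$ has a bounded expansion. Its part with character $n^{i\tau}$ and integer exponents solves the same equation. For all but finitely many $\tau$, the point $i\tau$ is non-resonant, and this part equals $U_e(i\tau)$ by Lemma 4.5(4).

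Consequently, the coefficients of $n^{c+j}$ in $U_e(c)$ with $j>0$ vanish at infinitely many points, hence identically. Also $|R_{q,e}(i\tau)|\le1$ for these $\tau$ by Lemma 2.5(1), so there is no pole at 0. Now repeat the argument with killing by an edge outside $G$. In that case $u\to0$, so the coefficient of $n^c$ in $U_\kappa(c)$ vanishes too.

Next, we identify $R_{q,e}(0)$. The step chain is killed before level $N$ w.h.p., for every $N$. By optional stopping, every bounded solution of $L_Gu=0$ therefore tends to 0. By Lemmas 4.5(2) and 2.5(1), every bounded series solution has only negative exponents.

Expand $U_e(c)$ in powers of $c$, using $n^c=\exp(c\log n)$, and take the constant term. This gives a bounded series solution of $L_Gu=\mathbf{p}_e$ whose part of exponent 0 is $R_{q,e}(0)$. The expansion of the probability of being killed by $e$ is another bounded solution. Their difference has only negative exponents, so
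$$\mathbb{P}_{(q,n)}[\text{killed by }e\text{ before level }N]\longrightarrow R_{q,e}(0)\quad\text{for every }N.\tag{3}$$
Hence $(R_{q,e}(0))_e$ is a probability vector.

Finally, let $G$ be minimal and let $\Gamma$ be a closed irreducible class of $\Pi$. By (3), Lemma 4.4 applies to the steps of $G$ and to $\Gamma$. The resulting set $Z$ contains the targets of $\Gamma$. The steps of $G$ within $Z$, together with the jumps of $\Gamma$ whose source is in $Z$, then form a jumping set. By minimality, $\Gamma$ contains all jumps of $G$. ∎

### 5.2 The Drift Dichotomy

Let $G$ be regular, and let $\pi$ be the stationary distribution of $\Pi$. Put $\mu_q=\sum_eR'_{q,e}(0)$, and define the *drift*
$$\delta=\sum_{e}\pi_e\,\big(\log a_e+\mu_{\mathrm{tgt}(e)}\big).$$
If $G$ has nonlinear jumps, we assign them integers $a_e\ge2$ large enough to make $\delta$ positive.

**Theorem 5.4.** The drift of a regular set $G$ is nonzero, and its sign is computable.

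1. If $\delta>0$, then one can compute a closed-form escape supermartingale for $G$.
2. If $\delta<0$, then there is $N$ such that level $N$ is reached with probability at least $1/2$ from every $(q,n)$ with $q\in Q_G$ and $n>N$.

*Proof.* The $\pi_e$ are positive rationals and the $\mu_q$ are rational. Hence $\delta=r+(\log M)/d$ with $r\in\mathbb{Q}$ and integers $M\ge2$ and $d\ge1$. The exponential of a nonzero rational number is irrational [24], so $\delta\ne0$. Numerical approximation then finds its sign.

Since $\Pi$ is irreducible, the Poisson equation
$$b_e+\delta=\log a_e+\mu_{\mathrm{tgt}(e)}+\sum_{e'}\Pi(e,e')\,b_{e'}$$
has a real solution $b$. For small $c$, put $z_e=\exp(cb_e)$ and $v_q=\sum_eR_{q,e}(c)z_e$. Then $v_q=1+c\,(\mu_q+\sum_eR_{q,e}(0)b_e)+O(c^2)$, and therefore
$$a_e^c\,v_{\mathrm{tgt}(e)}-z_e=c\delta+O(c^2).$$
Take a small nonzero non-resonant rational $c$. If $\delta>0$ we take $c<0$, and if $\delta<0$ we allow both signs. With $\eta=-\mathrm{sign}(c\delta)$, we have
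$$z_e>0,\qquad v_q>0,\qquad \eta\,z_e>\eta\,a_e^c\,v_{\mathrm{tgt}(e)}.\tag{4}$$
These inequalities are strict, so the $z_e$ may be taken rational. Suitable $c$ and $z_e$ can be found by search.

For a small rational $\varepsilon>0$, let $V$ be a sufficiently long truncation of
$$\eta\sum_ez_eU_e(c)+\varepsilon\,U_\kappa(c+1)+L_G^{-1}\big(2n^{c-D-1}\big).$$
By regularity, $V(q,n)=n^c\,(\eta v_q+O(\varepsilon)+o(1))$. For large $n$ we also have
$$L_GV\ \ge\ \eta\sum_ez_e\,\mathbf{p}_e[n]_c+\varepsilon\kappa\,[n]_{c+1}+n^{c-D-1}.$$

For small $\varepsilon$ and large $n$, every jump $e$ satisfies $V(\mathrm{tgt}(e),f_e(n))\le\eta z_e[n]_c$. For linear jumps this follows from (4). For nonlinear jumps we have $c<0$ and $\eta=1$, and the left-hand side is $o(n^c)$. Since $\varepsilon[n]_{c+1}\ge1$ eventually, we obtain
$$V-\mathbb{X}_GV\ \ge\ n^{c-D-1}\qquad\text{for large }n.$$
Taylor's formula again gives a computable threshold.

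If $\delta>0$, then $V$ is positive and tends to 0, which proves (1).

If $\delta<0$, then $c>0$ gives a function $V_+$ tending to $+\infty$, and $c<0$ gives a function $V_-$ tending to 0. Choose $N$ such that both satisfy the last inequality above level $N$, and such that $V_+\ge0$ and $|V_-|\le1/4$ from level $N$ on. A non-negative supermartingale is almost surely bounded, so the run cannot diverge within $G$ above level $N$. Hence it almost surely leaves $G$ or reaches level $N$. Optional stopping for $V_-$ gives $\mathbb{P}[\text{it leaves }G\text{ first}]-1/4\le1/4$, which proves (2). ∎

**Example 5.5.** In program (1), take $x$ itself as the level. On the inner loop, the step operator is $u(n)-\frac{n}{n+1}u(n-1)$, which maps $n^c$ to $(1+c)n^{c-1}+\cdots$. The loop is left with probability $1/(n+1)$. The two jumps therefore have coefficients $p/(1+c)$ and $(1-p)/(1+c)$, so $\mu=-1$ and
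$$\delta=p\log2+(1-p)\log3-1.$$
The program terminates almost surely from all states exactly when $p>(\log3-1)/\log(3/2)\approx0.2432$.

## 6 Completeness of Escape Supermartingales

Lemma 2.1 controls probabilities along a run, whereas escape sets concern all large levels. In this section, we close this gap by showing that the relevant probabilities converge on residue classes.

### 6.1 Periodicity of Bounded Martingales

**Lemma 6.1.** Let a presentation have $k$ control states. Suppose that $L_Gu=0$ and $u(q,n)=\chi(n)v_q+o(1)$, where $\chi$ is a character and $v\ne0$. Then $\chi(n)=\lambda^n$ with $\lambda^{k!}=1$.

*Proof.* Normalise so that $\max_q|v_q|=|v_{q_0}|=1$. Start the step chain at $(q_0,n)$, and stop it when it is killed or reaches one of the levels $n\pm\lfloor n/2\rfloor$. This happens almost surely. The values of $u$ form a martingale $M_t$ with $|M_t|\le1+o(1)$ and $|M_0|=1+o(1)$. Thus
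$$\mathbb{E}|M_\infty-M_0|^2=\mathbb{E}|M_\infty|^2-|M_0|^2=o(1).$$
By Doob's inequality, there is a stopped path along which $M_t=M_0+o(1)$ throughout. This path is not killed, so it visits every level on one side of $n$.

Fix a side $\pm$ that occurs for infinitely many $n$. For these $n$, and uniformly in $0\le j\le n/2$, the ratio $\chi(n\pm j)/\chi(n)$ is within $o(1)$ of the set $\Omega=\{v_{q_0}/v_q\mid v_q\ne0\}$. This set has at most $k$ elements.

Write $\chi(n)=\lambda^ne^{i\phi(n)}$. Fixing $j\in\{0,\dots,k\}$ and letting $n$ grow shows that $\lambda^{\pm j}\in\Omega$. So $\lambda$ has order $d\le k$. Now let $j$ range over the multiples of $d$. The difference $\phi(n\pm j)-\phi(n)$ starts at 0, changes by $o(1)$ at a time, and stays within $o(1)$ of the discrete set $\{y\mid e^{iy}\in\Omega\}$. It therefore remains $o(1)$ up to $j\approx n/2$. This is possible only if $\phi=0$. ∎

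**Corollary 6.2.** If $u$ is bounded and $L_Gu$ is a rational function of $n$ on each residue class modulo $k!$, then $u$ converges on each of these classes.

*Proof.* By Lemma 4.5(1), $u$ has a bounded expansion. If $\chi$ does not have period $k!$, then the part with character $\chi$ solves the homogeneous equation. By Lemmas 4.5(2) and 6.1, this part has no term of exponent 0. ∎

### 6.2 The Structure of Divergent Runs

We call the presentation of Lemma 3.2 *coarse*, and let $k$ be its number of control states. From now on, we work in its refinement by $k!$.

**Theorem 6.3.** In the refined presentation, the following hold.

1. Distinct minimal escape sets have disjoint sets of control states.
2. Every minimal escape set has no jumps or is regular with positive drift. In particular, it has a closed-form escape supermartingale.
3. Almost every divergent run eventually uses only the edges of one minimal escape set $G$. The locations it visits infinitely often are exactly those of $Q_G$.

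*Proof.* If two escape sets share a control state, then w.h.p. from that state only their common edges are used. Their intersection is thus nonempty, and it is an escape set. This proves (1).

Call an edge set $F$ *possible* if, with positive probability from some state, the run diverges and $F$ is the set of edges it takes infinitely often. Almost every divergent run has a possible set. Let $\bar F$ be the set of coarse edges that lie under $F$.

**Claim.** Every possible $F$ is contained in a minimal escape set $G$ that satisfies (2) and whose edges all lie over $\bar F$.

The claim gives (3), because coarse control states determine locations. It also gives (2): every minimal escape set contains a possible $F$, so by (1) it equals the corresponding $G$.

To prove the claim, let $H$ be the set of all steps over $\bar F$, and define events $E_N$ as follows.

- If $F$ has no jumps, then $E_N$ says that the run takes only steps of $H$, stays above level $N$, and takes exactly the edges of $F$ infinitely often.
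- Otherwise, $E_N$ says that the run takes steps of $H$ above level $N$ until it takes a jump of $F$.

In the coarse presentation, $h_N(s)=\mathbb{P}_s[E_N]$ is bounded, and $L_{\bar F}h_N$ is rational on each residue class modulo $k!$. By Corollary 6.2, $h_N(q,n)$ converges for every refined control state $q$. So Lemma 4.4 applies and gives a set $Z$. By Lemma 2.1(1), $Z$ contains $Q_F$. Let $G_0$ consist of the steps of $H$ within $Z$ and the jumps of $F$. Then $F\subseteq G_0$, and all edges of $G_0$ lie over $\bar F$.

Suppose that $F$ has no jumps. By Lemma 4.4, $G_0$ is an escape set. Let $G\subseteq G_0$ be a minimal one. W.h.p. from a control state of $G$, the run uses only $G$ and takes every edge of $F$. Hence $F\subseteq G$, as required.

Suppose that $F$ has jumps. By Lemma 4.4, $G_0$ is jumping. Let $G\subseteq G_0$ be a minimal jumping set, which is regular by Proposition 5.3. Its jumps belong to $F$, so the runs witnessing that $F$ is possible visit $Q_G$ at arbitrarily high levels.

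If the drift of $G$ were negative, Theorem 5.4(2) would give these runs, infinitely often, a conditional probability of at least $1/2$ of reaching a fixed level. This contradicts Lemma 2.1(1), applied to the event of staying above that level. So the drift is positive and $G$ is an escape set. By Lemma 2.1(2), almost all of the witnessing runs eventually use only $G$, whence $F\subseteq G$. Finally, an escape set contained in a jumping set is itself jumping, so $G$ is a minimal escape set. ∎

## 7 Algorithm for ω-Regular Verification

### 7.1 The Decision Procedure

The *outcome* of a run is the recurrent class it enters or, if it diverges, the minimal escape set in which it settles. By Definition 3.1 and Theorem 6.3, there are finitely many outcomes, and almost every run has exactly one. The outcome almost surely determines the locations visited infinitely often, and hence whether $\varphi$ holds. The algorithm lists the outcomes as follows.

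1. Compute the coarse presentation and refine it by $k!$.
2. Collect all escape sets without jumps (Proposition 4.6) and all regular sets with positive drift (Theorem 5.4). Keep the minimal members $G$ of this family, with their escape supermartingales $V_G$ and the constants $\vartheta_G$ of Lemma 4.3.
3. For each such $G$, choose a level above which $V_G$ is defined and smaller than $\vartheta_G$. Let $T_G$ be the set of states above that level with control state in $Q_G$.
4. Mark a low state $s$ if it lies in no $\mathrm{pre}^*(T_G)$ and every low state reachable from $s$ can reach $s$.
5. From each class of mutually reachable marked states, pick one state $s$. Record an outcome $o$ with $T_o=\{s\}$, whose locations are those reachable from $s$.

All reachability tests are effective by Lemma 3.3.

*Proof of Theorem 2.3.* Every set collected in step 2 is an escape set, and every minimal escape set is collected by Theorem 6.3(2). So step 2 returns exactly the minimal escape sets.

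From $T_G$, the outcome $G$ has positive probability by Lemma 4.3. Conversely, a run with outcome $G$ enters $T_G$. Thus this outcome has positive probability exactly on $\mathrm{pre}^*(T_G)$.

It follows that every recurrent low state is marked. Conversely, from a marked state $s$, almost every run enters a recurrent class. Such a class contains a low state, which can reach $s$. So $s$ belongs to the class and is recurrent. Hence step 5 lists exactly the recurrent classes.

Every outcome $o$ now has positive probability exactly on $\mathrm{pre}^*(T_o)$. Therefore
$$\{s\mid\mathbb{P}_s[\varphi]<1\}=\bigcup_{o\text{ violates }\varphi}\mathrm{pre}^*(T_o),$$
and symmetrically for $\{s\mid\mathbb{P}_s[\varphi]>0\}$. Lemma 3.3 gives part (1).

For part (2), we compute lower bounds $\ell_t(o)\le\mathbb{P}_s[o]$. For a recurrent class, let $\ell_t(o)$ be the probability of visiting $T_o$ within $t$ transitions. For an escape set, let
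$$\ell_t(G)=\mathbb{E}_s\big[\max(0,\,1-V_G(s_t)/\vartheta_G)\big],$$
where the integrand is 0 outside the domain of $V_G$. This is a lower bound by Lemma 4.3. The integrand tends to 1 on runs with outcome $G$.

In both cases, $\ell_t(o)$ is a finite sum of computable reals and tends to $\mathbb{P}_s[o]$. The probabilities of the outcomes sum to 1, so we can find $t$ with $\sum_o\ell_t(o)>1-\varepsilon/2$. The sum over the outcomes satisfying $\varphi$ is then within $\varepsilon/2$ of $\mathbb{P}_s[\varphi]$. ∎

### 7.2 Synthesising DVSSMs

For a Streett pair $(A,B)$, let $\mathrm{step}^{(A,B)}$ count the visits to $A$ before the first visit to $B$. A DVSSM assigns to each state a distribution on $\mathbb{N}$. Outside $B$, this distribution must stochastically dominate the mixture of the distributions at the successors, shifted by one at states of $A$.

Kura and Unno [17, §4.1] prove that a DVSSM exists on an invariant if and only if the Streett condition holds almost surely from all its states. The least DVSSM is then the distribution of $\mathrm{step}^{(A,B)}$.

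**Corollary 7.1.** Given a single-variable program and a definable Streett pair, one can compute the largest invariant that admits a DVSSM. One can also evaluate the least DVSSM at any state of this invariant, to any precision in total variation.

*Proof.* The set of states satisfying the Streett condition almost surely is closed under transitions. It is therefore the largest such invariant, and Theorem 2.3(1) computes it. Each event $\mathrm{step}^{(A,B)}=j$ is ω-regular, so its probability is computable by Theorem 2.3(2). These probabilities sum to 1, which tells us when the remaining tail is small. ∎

The DVSSM is returned as an evaluation procedure. We do not claim that it has a closed form.

**Corollary 7.2.** For single-variable programs with definable atomic propositions, the satisfaction set of every PCTL\* formula with probability thresholds 0 and 1 is effectively definable.

*Proof.* Apply Theorem 2.3(1) to the probabilistic subformulas from the inside out. ∎

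## 8 Related Work

*Complete supermartingale certificates.* Besides DVSSMs [17], complete rules are known for almost-sure termination [21] and for almost-sure ω-regular properties of countable Markov chains [2]. They apply to far more programs than our algorithm, but they are not decision procedures. The rule in [2] decomposes a property using absorbing regions. Our outcomes play a related role, and for our class we compute them.

*Decidable probabilistic models.* Algorithms for constant-probability one-counter and pushdown systems are given in [6, 8, 9], and for constant-probability loops in [14]. Finkel, Haddad and Ye [11] study one-counter machines with polynomial weights. They decide decisiveness [3] for machines with one control state, and for machines whose control state evolves by a constant irreducible matrix. They also decide a complementary property for polynomial random walks [12]. Both properties serve to approximate reachability probabilities. Theorem 2.3 removes the restrictions on the control flow, admits polynomial assignments, and covers all ω-regular properties.

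*Recurrence criteria.* Escape supermartingales are transience certificates in the tradition of Foster [26]. Lamperti [18] analysed walks with asymptotically zero drift. Extensions to finite control [13, 20] assume an irreducible limiting control matrix and bounded moments of the increments. The passage to $\log n$ follows Lamperti's treatment of self-similar processes [19], and the use of a Poisson equation is standard for Markov additive processes [27]. Our contribution is to derive the limiting data from the program exactly, and to show that no other divergent behaviour occurs.

*Register machines and recurrences.* Non-probabilistic reachability for one register with polynomial updates was decided in [10]. The asymptotic theory of recurrences is due to [5, 15, 25]. Our algorithm uses only spaces of formal solutions. It never has to determine the asymptotics of a solution from given initial values, for which no general algorithm is known.

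## 9 Conclusions and Future Work

We proved that almost-sure ω-regular verification is decidable for programs with one integer variable, polynomial assignments and guards, rational-function probabilities, and no nondeterminism. The procedure lists the minimal escape sets with closed-form supermartingales. From these it obtains the almost-sure region, approximations of satisfaction probabilities, and DVSSMs.

We leave open the complexity of the problem, its extension to nondeterminism, and exact comparison with thresholds other than 0 and 1. It would also be interesting to decide the lower levels of the hierarchy on this class, starting with the existence of GSSMs.
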